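# Near-Optimal Overlap and Ordering for Block Inversion of Stieltjes Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence of iterative block matrix inversion (IBMI), and of the multiplicative Schwarz method, depends on the choice of blocks, their overlap, and their order. We optimize over all three for irreducible Stieltjes matrices of order $n$. Two computable quantities bound the exact asymptotic contraction exponent per update of *every* sweep with blocks of size at most $b$. One is the value of a semidefinite program, and the other comes from the logarithmic inverse-coupling metric.

These bounds are nearly attained. For fixed $\varepsilon\in(0,1]$ and $2\le b<n/(1+\varepsilon)$, a randomized polynomial-time algorithm constructs a sweep with blocks of size at most $(1+\varepsilon)b$ whose exponent is within a factor $O(\log^2 n)$ of the optimum for size $b$. The factor improves to $O(\log(2n/b))$ when every sweep of block size $b$ needs at least $n/b$ updates per asymptotic error reduction by $e$. This logarithm cannot be removed from the semidefinite bound.

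We also show that, up to sign changes of the coordinates, Stieltjes matrices are exactly the irreducible positive definite matrices for which enlarging blocks never slows a sweep.

**Keywords:** iterative block matrix inversion, multiplicative Schwarz method, Stieltjes matrix, overlapping blocks, partition of unity, semidefinite programming

# 1 Introduction

Iterative block matrix inversion [1] approximates the inverse of a symmetric positive definite (SPD) matrix through a sequence of principal-block solves. Nguyen [2] computed its exact asymptotic factor for any prescribed sequence of blocks, and showed that overlap and ordering affect this factor in intricate ways. This leaves the design problem open. If only blocks of size $b$ can be factored, how fast can the iteration converge, and can a nearly fastest sweep be found efficiently?

Let $A\succ0$ have order $n$, and put $H=A^{-1}$. A *block* is a proper subset of $[n]$. A *sweep* is a finite sequence of blocks $\mathcal I=(I_1,\dots,I_T)$, with arbitrary overlap and repetition. Let $Q_I$ be the $A$-orthogonal projector whose kernel consists of the vectors supported on $I$, and put $Q=Q_{I_T}\cdots Q_{I_1}$. A sweep maps the inverse error $E$ to $QEQ^\top$, and its exact asymptotic factor is
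$$\gamma(\mathcal I)=\rho(Q)^2$$
[2, Theorems 2.1 and 3.3]. The matrix $Q$ is also the error propagator of multiplicative Schwarz.

Sweeps of different lengths are compared by the number of block updates spent per asymptotic error reduction by $e$:
$$W(\mathcal I):=\frac{T}{\log(1/\gamma(\mathcal I))},\qquad W_b(A):=\inf\{W(\mathcal I):\ |I_t|\le b\text{ for all }t\}.$$
Here $W=\infty$ if $\gamma=1$. Thus $1/W$ is the contraction exponent per update. We write $K:=n/b$.

We study irreducible *Stieltjes* matrices, that is, SPD matrices with nonpositive off-diagonal entries and a connected graph. They include grounded graph Laplacians with arbitrary weights, standard finite-difference diffusion matrices, and the exponential-line class of [2, Theorem 8.8].

Section 3 defines a semidefinite value $\tau_b$ and a metric quantity $\sigma_b$. Our main result, Theorem 5.4, states that
$$W_b(A)\ge\tfrac14\max\{\tau_b,\sigma_b\},\qquad W(\widehat{\mathcal I})\le C_\varepsilon\big(\tau_b\log 2K+\min\{K,\sigma_b\log^2n\}\big).\tag{1}$$
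Here $0<\varepsilon\le1$ is fixed and $2\le b<n/(1+\varepsilon)$. The sweep $\widehat{\mathcal I}$ is found in randomized polynomial time and has blocks of size at most $(1+\varepsilon)b$. The constant does not depend on the graph, the entries, or the condition number of $A$.

***Contributions and scope.***

The main contribution is (1). Its key step is a converse to the classical partition-of-unity analysis: every sweep with a small spectral radius generates a partition of unity with small localization error. We also prove that the factor $\log 2K$ in (1) is necessary, extend an energy-norm version to spectrally equivalent matrices, and classify the irreducible SPD matrices for which overlap never hurts.

The comparison class consists of sweeps of exact block solves, without coarse spaces, relaxation, or Krylov acceleration. The design step is polynomial but is not claimed to be cheaper than one direct inversion. The construction in Section 4 uses only $A$, whereas Section 5 also reads the entries of $H$.

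***Relation to prior work.***

The closest result is [2, Corollary 8.7]. It approximates the best ordering of the $n$ fixed blocks $[n]\setminus\{i\}$ when the logarithmic inverse couplings form a metric. Here the blocks and their multiplicities are also optimized, for general block sizes.

For M-matrices, Varga [3] compared orderings of point iterations, and Benzi et al. [4] compared nested overlaps. Upper bounds through partitions of unity [5, 6] and lower bounds for geometric decompositions [7] concern prescribed subdomains. Vecharynski et al. [8] proposed a coefficient-dependent heuristic for choosing nonoverlapping blocks. We know of no earlier published approximation guarantee relative to the best overlapping sweep.

Several tools are borrowed:

- The relaxation and its Gaussian rounding adapt ideas from small-set expansion and graph partitioning [9–12].
- Positive-solution proofs of Hardy inequalities and the IMS localization formula are classical [13].
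- The covering lemma is due to Awerbuch and Peleg [14].
- The mean-square estimate for random sweeps is that of Griebel and Oswald [15].

# 2 Energy projections and positivity

Unless stated otherwise, $A=(a_{ij})$ is an irreducible Stieltjes matrix. Then $H>0$ and $A_{II}^{-1}\ge0$. Such inequalities are entrywise, while $\preceq$ denotes the semidefinite order. We write $\langle x,y\rangle_A=x^\top Ay$, and $|v|$ for the Euclidean norm.

Let $E_I$ be the coordinate embedding and $V_I$ its range. With $J=I^c$,
$$P_I=E_IA_{II}^{-1}E_I^\top A,\qquad Q_I=I_n-P_I=HE_JH_{JJ}^{-1}E_J^\top .$$
Empty blocks may appear in our constructions. They act as the identity, and deleting them only decreases $W$. A nonsingular diagonal congruence of $A$ changes all projectors by one similarity, so it preserves $\gamma$.

**Lemma 2.1** (Invariant cone)**.** *Let $\mathcal C=\{x\ne0:Ax\ge0\}$. Each $Q_I$ is nonnegative, and its columns indexed by $I$ vanish. If $x\in\mathcal C$, then*
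$$x>0,\quad Q_Ix\in\mathcal C,\quad Q_Ix\le x,\quad (Q_Ix)_J=x_J,\quad (AQ_Ix)_I=0.$$
*Every product or average of these projectors has an eigenvector in $\mathcal C$ for its spectral radius.*

*Proof* The only nonzero blocks of $Q_I$ are $-A_{II}^{-1}A_{IJ}\ge0$ in position $(I,J)$ and the identity in position $(J,J)$. For $x\in\mathcal C$, we have $x=H(Ax)>0$ and $P_Ix\ge0$. The vector $AQ_Ix$ vanishes on $I$, and on $J$ it equals $(Ax)_J-A_{JI}(P_Ix)_I\ge0$. Also $Q_Ix\ne0$, because $J\ne\varnothing$.

If $B$ preserves $\mathcal C$, then $ABH\ge0$. The Perron–Frobenius theorem for $ABH$ gives the last assertion. □

We will also use the standard fact that, for $B\ge0$ and $w>0$, the inequality $Bw\le\theta w$ implies $\rho(B)\le\theta$, and $Bw\ge\theta w$ implies $\rho(B)\ge\theta$.

Put $h_i=He_i/H_{ii}$. Following [2], define the logarithmic inverse couplings
$$d(i,j):=-\log\frac{H_{ij}}{\sqrt{H_{ii}H_{jj}}}.$$
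The next lemma contains the classical path-product inequality for inverse M-matrices [16].

**Lemma 2.2** (Inverse-coupling metric)**.** *Every $x\in\mathcal C$ satisfies $x\ge x(i)h_i$, and $d$ is a metric.*

*Proof* We have $x(i)h_i=Q_{[n]\setminus\{i\}}x\le x$. Taking $x=He_k$ gives $H_{jk}\ge H_{ji}H_{ik}/H_{ii}$, which is the triangle inequality. Positive definiteness gives $d(i,j)>0$ for $i\ne j$. □

# 3 Certificates for all sweeps of a given block size

Fix an integer $b$ with $2\le b<n$.

## 3.1 A Hardy inequality generated by the sweep

**Theorem 3.1** (Sweeps generate partitions of unity)**.** *Let $(I_1,\dots,I_T)$ be a sweep with $\rho(Q)<1$. Then $G:=\log(1/\rho(Q))$ is finite. There are vectors $\psi_t\ge0$, supported on $I_t$, such that $\sum_t\psi_t(i)=G$ for every $i$ and*
$$\sum_{i<j}|a_{ij}|\,|u_iu_j|\sum_{t=1}^T\big(\psi_t(i)-\psi_t(j)\big)^2\le2G\,\|u\|_A^2\qquad(u\in\mathbb R^n).\tag{2}$$

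*Proof* Choose $x_0\in\mathcal C$ with $Qx_0=\rho(Q)x_0$, and let $x_t=Q_{I_t}x_{t-1}$. All these vectors are positive, so $\rho(Q)>0$. Define
$$\psi_t(i)=\log\frac{x_{t-1}(i)}{x_t(i)}.$$
Lemma 2.1 gives the sign and support properties, and the sum over $t$ telescopes to $G$.

For $i\ne j$, put
$$m_{ij}=\sum_t\frac{\psi_t(i)}{G}\,\frac{x_t(j)}{x_t(i)}.$$
Whenever $\psi_t(i)\neq0$, we have $(Ax_t)_i=0$. Multiplying this equation by $\psi_t(i)/(Gx_t(i))$ and summing over $t$ gives $a_{ii}=\sum_{j\ne i}|a_{ij}|m_{ij}$. Therefore
$$\begin{aligned}\|u\|_A^2&=\sum_{i<j}|a_{ij}|\big(m_{ij}u_i^2+m_{ji}u_j^2-2u_iu_j\big)\\&\ge2\sum_{i<j}|a_{ij}|\big(\sqrt{m_{ij}m_{ji}}-1\big)|u_iu_j|.\end{aligned}\tag{3}$$

Fix $i\neq j$ and let $z_t=\log(x_t(j)/x_t(i))$. Then $z_t-z_{t-1}=\psi_t(i)-\psi_t(j)$ and $z_T=z_0$. Jensen's inequality, applied separately to $m_{ij}$ and $m_{ji}$, yields
$$\log(m_{ij}m_{ji})\ge\frac1G\sum_t(z_t-z_{t-1})z_t=\frac1{2G}\sum_t(z_t-z_{t-1})^2 .$$
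Insert this in (3) and use $2(\sqrt y-1)\ge\log y$. □

## 3.2 The semidefinite certificate

Define the compact convex set
$$\mathcal Y_b=\Big\{Y:\ 0\preceq Y\preceq b\operatorname{Diag}(Y),\quad 1\le Y_{ii}\le K,\quad \sum_iY_{ii}^{-1}\le2b\Big\}.$$
Let $\Gamma(Y)_{ij}=\frac12|a_{ij}|(Y_{ii}+Y_{jj}-2Y_{ij})$, and set
$$\tau_b:=\min\{t:\ \Gamma(Y)\preceq tA,\ Y\in\mathcal Y_b\}.\tag{4}$$
If $Y$ is the Gram matrix of $v_1,\dots,v_n$, the constraint $\Gamma(Y)\preceq tA$ reads
$$\sum_{i<j}|a_{ij}|\,|v_i-v_j|^2u_iu_j\le t\|u\|_A^2\qquad(u\in\mathbb R^n).\tag{5}$$
One may think of $|v_i|^{-2}$ as the frequency with which index $i$ is updated. Since $b<n$, the $v_i$ cannot all coincide, and so $\tau_b>0$.

The matrix $\frac{K+1}2I_n$ lies in the interior of $\mathcal Y_b$, with inverse-polynomial margin. For rational $A$, the ellipsoid method [17] therefore finds a feasible pair with $t\le\tau_b+1/n$ in polynomial time.

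**Theorem 3.2** (Semidefinite lower bound)**.** $W_b(A)\ge\tau_b/4$.

*Proof* Take a sweep with blocks of size at most $b$ and finite $W=T/(2G)$. With $\psi_t$ from Theorem 3.1, put
$$\widetilde v_i=\frac{\sqrt T}{G}\big(\psi_1(i),\dots,\psi_T(i)\big).$$
If $i$ belongs to $n_i$ blocks, Cauchy–Schwarz gives $|\widetilde v_i|^2\ge T/n_i\ge1$. Hence $\sum_i|\widetilde v_i|^{-2}\le b$.

Let $v_i$ be the projection of $\widetilde v_i$ onto the ball of radius $\sqrt K$. Then $1\le|v_i|^2\le K$ and $\sum_i|v_i|^{-2}\le b+n/K=2b$. Each coordinate is nonzero in at most $b$ of the vectors, so
$$\Big|\sum_iy_iv_i\Big|^2\le b\sum_iy_i^2|v_i|^2\qquad(y\in\mathbb R^n).$$
Their Gram matrix thus lies in $\mathcal Y_b$. Projection onto a ball does not increase distances, so (2) gives (5) with $t=2T/G=4W$. □

## 3.3 The metric certificate

Write $B(i,r)=\{j:d(i,j)<r\}$. Let $R_i$ be the smallest $r$ for which $\{j:d(i,j)\le r\}$ has more than $b$ elements. Then $R_i>0$, $|B(i,R_i)|\le b$, and $|R_i-R_j|\le d(i,j)$. Define
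$$\sigma_b:=\max\Big\{\max_i\frac1{R_i},\ \frac1b\sum_i\frac1{R_i}\Big\}.\tag{6}$$

**Theorem 3.3** (Metric lower bound)**.** $W_b(A)\ge\sigma_b/4$.

*Proof* For $j\notin I$, Lemmas 2.1 and 2.2 give
$$Q_Ih_i\ge h_i(j)h_j\ge h_i(j)h_j(i)h_i=e^{-2d(i,j)}h_i .$$
If $i\notin I$, take $j=i$. If $i\in I$ and $|I|\le b$, some $j\notin I$ has $d(i,j)\le R_i$.

Thus a sweep in which $i$ occurs $n_i$ times has $Qh_i\ge e^{-2n_iR_i}h_i$, and so $\log(1/\gamma)\le4n_iR_i$. The claim follows from $n_i\le T$ and $\sum_in_i\le bT$. □

Since $\rho(Q)\le\|Q\|$, both theorems also bound the contraction of every finite sequence of updates in every induced norm.

# 4 From the semidefinite certificate to a sweep

Fix $0<\varepsilon\le1$ with $(1+\varepsilon)b<n$. From now on, $C$, the implied constants, and the degrees of polynomial running times depend only on $\varepsilon$. Running times refer to rational input. As usual in semidefinite rounding, square roots and Gaussian or uniform samples have unit cost.

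## 4.1 Selecting the blocks

We work on a subset $S$ of the indices, because Section 5 needs this generality.

**Lemma 4.1** (Rounding to a partition of unity)**.** *Let $S\subseteq[n]$, $1\le K_S\le n$, and $|S|\le K_Sb$. Suppose the vectors $(v_i)_{i\in S}$, with Gram matrix $Y$, satisfy*
$$1\le|v_i|^2\le K_S,\qquad\sum_i|v_i|^{-2}\le3b,\qquad Y\preceq b\operatorname{Diag}(Y).$$
*A randomized polynomial-time algorithm returns $N=O(K_S\log^2n)$ sets $B_1,\dots,B_N\subseteq S$ of size at most $(1+\varepsilon)b$. With probability at least $9/10$, there are vectors $\varphi^k\ge0$ supported on $B_k$ such that, for all $i,j\in S$,*
$$\frac1N\sum_k\varphi^k_i=1,\qquad\varphi_i^k\le CK_S,\qquad\frac1N\sum_k(\varphi^k_i-\varphi^k_j)^2\le C\log(2K_S)\,|v_i-v_j|^2.\tag{7}$$

*Proof* Regard the $v_i$ as vectors in $\mathbb R^n$. Put
$$r_i=|v_i|,\quad p_i=r_i^{-2},\quad\xi_i=v_i/r_i,\quad\eta=\varepsilon/200,\quad\beta=(1+\varepsilon/2)^{-1/2}.$$
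Call $j$ *near* $i$ if $\langle\xi_i,\xi_j\rangle>\beta$, and *far* otherwise. The constraint on $Y$ gives $\sum_j\langle\xi_i,\xi_j\rangle^2\le b$. Hence at most $(1+\varepsilon/2)b$ indices are near $i$.

*Step 1: one random block.* For $z\ge1$ and a standard normal variable $Z$, let $q=\Pr(Z>z)$ and $q'=\Pr(Z>z+1/z)$. For $x\ge1$, the ratio of $\Pr(Z>x)$ to the normal density is decreasing and lies between $1/(2x)$ and $1/x$. This gives $q'\ge q/20$. For a standard Gaussian vector $g$ and $j$ far from $i$, it also gives
$$\Pr\big(\langle g,\xi_i\rangle>z,\ \langle g,\xi_j\rangle>z\big)\le\Pr\big(\langle g,\xi_i+\xi_j\rangle>2z\big)\le q\,e^{-\frac{z^2(1-\beta)}{2(1+\beta)}}.\tag{8}$$
Choose $z$ with $1\le z^2\le C\log2K_S$ so that the last expression is at most $q\eta/K_S$. Let $m=\lceil\eta/q\rceil$. Then $m\le(2K_S)^C$ and $(m-1)q\le\eta\le mq\le2$.

Draw independent standard Gaussian vectors $g_1,\dots,g_m$ and independent uniform variables $s_1,\dots,s_m\in(0,1)$. Set
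$$S_\ell=\{i\in S:\ s_\ell<p_i,\ \langle g_\ell,\xi_i\rangle>z\},\qquad U=\bigcup_\ell S_\ell .$$
The random block is $U$ if $|U|\le(1+\varepsilon)b$, and is empty otherwise. The algorithm returns $N$ independent copies of it.

For the analysis, define
$$f(x)=\min\{1,z(x-z)_+\},\qquad\omega(r,s)=r^2(1-sr^2)_+,\qquad\chi_i^\ell=\omega(r_i,s_\ell)f(\langle g_\ell,\xi_i\rangle).$$
Let $\mathcal G$ be the event that $|\langle g_\ell,\xi_i-\xi_j\rangle|\le\Theta|\xi_i-\xi_j|$ for all $\ell,i,j$. A union bound allows us to choose $1\le\Theta^2\le C\log n$ with $\Pr(\mathcal G^c)\le\eta/(160K_S)$.

Put $\chi_i=\max_\ell\chi_i^\ell$ if $\mathcal G$ holds and $|U|\le(1+\varepsilon)b$, and $\chi_i=0$ otherwise. Then $\chi$ is supported on the random block, and
$$0\le\chi_i\le1/p_i,\qquad\Pr(\chi_i>0)\le2p_i.\tag{9}$$

*Step 2: every index receives weight.* The event
$$\mathcal F_\ell=\{s_\ell<p_i/2,\ \langle g_\ell,\xi_i\rangle>z+1/z\}$$
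has probability at least $p_iq/40$ and implies $\chi_i^\ell\ge1/(2p_i)$.

Condition on $\mathcal F_\ell$. By (8), the expected number of far indices in $S_\ell$ is at most $20\eta b$. The other $m-1$ sets have expected total size at most $3\eta b$. By Markov's inequality, $|U|>(1+\varepsilon)b$ has conditional probability at most $46\eta/\varepsilon<1/4$. Moreover, $i$ belongs to one of the other sets with probability at most $\eta$.

So, with conditional probability at least $1/2$, the size test is passed and $i$ lies only in $S_\ell$. These events are disjoint for different $\ell$, and their total probability is at least $\eta p_i/80$. Removing $\mathcal G^c$ leaves at least $\eta p_i/160$. Hence
$$\mathbb E\chi_i\ge\eta/320.\tag{10}$$

*Step 3: smoothness.* Assume $r_i\le r_j$, and note that
$$|v_i-v_j|^2=(r_j-r_i)^2+r_ir_j|\xi_i-\xi_j|^2.$$
We have $|\partial_r\omega|\le2r\,\mathbf 1_{\{sr^2<1\}}$. In $L^2(0,1)$, it follows that
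$$\|\omega(r_i,\cdot)-\omega(r_j,\cdot)\|\le2(r_j-r_i),\qquad\|\omega(r_i,\cdot)\|\le r_i .$$
Along a unit-speed great circle $\xi(\theta)$, the variables $\langle g,\xi\rangle$ and $\langle g,\xi'\rangle$ are independent standard normals. The derivative of $f(\langle g,\xi(\theta)\rangle)$ therefore has $L^2$ norm at most $z\sqrt q$. Integration gives
$$\|f(\langle g,\xi_i\rangle)-f(\langle g,\xi_j\rangle)\|_{L^2}\le\tfrac\pi2z\sqrt q\,|\xi_i-\xi_j|.$$

With the evident abbreviations, write $\chi_i^\ell-\chi_j^\ell=(\omega_i-\omega_j)f_j+\omega_i(f_i-f_j)$. Since $\mathbb Ef_j^2\le q$, this difference has $L^2$ norm at most $4z\sqrt q\,|v_i-v_j|$. On $\mathcal G$, its absolute value is at most $2\sqrt{K_S}(r_j-r_i)+r_i^2z\Theta|\xi_i-\xi_j|$. As $|\chi_i-\chi_j|\le\max_\ell|\chi_i^\ell-\chi_j^\ell|$, we obtain
$$\mathbb E(\chi_i-\chi_j)^2\le32z^2|v_i-v_j|^2,\qquad(\chi_i-\chi_j)^2\le9K_Sz^2\Theta^2|v_i-v_j|^2.\tag{11}$$

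*Step 4: sampling and normalization.* Consider the variables $\chi_i$, $\mathbf 1_{\{\chi_i>0\}}$, and $(\chi_i-\chi_j)^2$. By (9)–(11), each is at most $CK_S\log n$ times the stated bound on its mean. Take $N=\lceil CK_S\log^2n\rceil$ copies, and let $\|\cdot\|$ denote the root mean square over them.

The multiplicative Chernoff bounds and a union bound show that, with probability at least $9/10$, the following hold for all $i,j$:

- the sample mean $\mu_i$ of $\chi_i$ is at least $\eta/640$;
- $\chi_i$ is nonzero in a fraction at most $4p_i$ of the copies;
- $\|\chi_i-\chi_j\|\le8z|v_i-v_j|$.

In each copy, set $\varphi_i=\chi_i/\mu_i$. The first two statements of (7) follow. If $p_j\le p_i$, then $\|\chi_i\|\le2/\sqrt{p_i}$, and Cauchy–Schwarz gives $|\mu_i-\mu_j|\le\sqrt{8p_i}\,\|\chi_i-\chi_j\|$. The identity
$$\varphi_i-\varphi_j=\frac{\chi_i-\chi_j}{\mu_j}+\chi_i\,\frac{\mu_j-\mu_i}{\mu_i\mu_j}$$
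now gives $\|\varphi_i-\varphi_j\|\le C\|\chi_i-\chi_j\|$, which completes (7). □

**Proposition 4.2** (Average energy reduction)**.** *Suppose that (7) holds and that (5) holds for all $u\in V_S$, with $t\ge0$. Then*
$$\frac1N\sum_k\|P_{B_k}u\|_A^2\ge\lambda\|u\|_A^2\quad(u\in V_S),\qquad\lambda^{-1}=C(K_S+t\log2K_S).\tag{12}$$

*Proof* Let $\Phi_i=(\varphi_i^k/\sqrt N)_k$. By (7), $|\Phi_i|^2\le L$ with $L=CK_S$. Append the coordinate $(2L-|\Phi_i|^2)^{1/2}$ to obtain $\widehat\Phi_i$. Then $|\widehat\Phi_i|^2=2L$ and $|\widehat\Phi_i-\widehat\Phi_j|^2\le2|\Phi_i-\Phi_j|^2$.

Let $u^k\in V_{B_k}$ be the entrywise product of $\varphi^k$ and $u$. The appended coordinate contributes nonnegative energy, so
$$\frac1N\sum_k\|u^k\|_A^2\le\sum_{i,j}a_{ij}\langle\widehat\Phi_i,\widehat\Phi_j\rangle u_iu_j=2L\|u\|_A^2+\sum_{i<j}|a_{ij}|\,|\widehat\Phi_i-\widehat\Phi_j|^2u_iu_j .$$
Replacing the entries of $u$ by their absolute values does not increase its energy. Applying (7), and then (5) to that vector, bounds the right side by $\lambda^{-1}\|u\|_A^2$. Finally,
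$$\|u\|_A^2=\frac1N\sum_k\langle P_{B_k}u,u^k\rangle_A,$$
and Cauchy–Schwarz gives (12). □

Each $Q_{B_k}$ preserves $V_S$. Let $Q^S$ be the restriction to $V_S$ of a product of $T$ independent, uniformly chosen $Q_{B_k}$. Iterating (12) and summing over an $A$-orthonormal basis gives, as in [15],
$$\mathbb E\|Q^S\|_A^2\le n(1-\lambda)^T.\tag{13}$$

## 4.2 Ordering the blocks

Estimate (13) is useful only for $T\ge1/\lambda$, which can be exponentially large. Positivity gives the same rate with a short sweep.

**Theorem 4.3** (A short sweep from the semidefinite certificate)**.** *A randomized polynomial-time algorithm returns a sweep of $O(K\log^3n)$ blocks of size at most $(1+\varepsilon)b$. With probability at least $4/5$, it satisfies*
$$W\le C(K+\tau_b\log2K).$$

*Proof* Solve (4) within $1/n$, and apply Lemma 4.1 with $S=[n]$ and $K_S=K$. Suppose it succeeds. Lemma 2.1, applied to the average of the $Q_{B_k}$, and (12) give $w\in\mathcal C$ and $\lambda'\ge\lambda$ with
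$$\frac1N\sum_kP_{B_k}w=\lambda'w.$$
All summands are nonnegative, so $0\le P_{B_k}w\le N\lambda'w$. Hence, for a nonzero row vector $\nu\ge0$ and uniformly random $k$,
$$\nu Q_{B_k}w=(1-\zeta)\,\nu w,\qquad0\le\zeta\le N\lambda',\qquad\mathbb E\zeta=\lambda'.$$
Convexity gives $\mathbb Ee^{-\zeta/(N\lambda')}\le e^{-(1-1/e)/N}$.

Draw $T=\lceil8N\log(10n)\rceil$ blocks independently. Fix $i$, and reveal the factors of $e_i^\top Qw$ from left to right. The successive row vectors are nonnegative, and they are nonzero because $Q_{B_k}w>0$. The preceding bound applies conditionally at each step. Thus $(Qw)_i\le w_i\exp(-\sum_s\zeta_s)$ and
$$\Pr\Big(\sum_s\zeta_s\le T\lambda'/2\Big)\le e^{T/(2N)-(1-1/e)T/N}\le e^{-T/(8N)}\le\frac1{10n}.$$
With probability at least $9/10$, we therefore have $Qw\le e^{-T\lambda'/2}w$. Then $\gamma\le e^{-T\lambda}$ and $W\le1/\lambda$. □

# 5 Multiscale ordering and near-optimal design

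Theorem 4.3 is near-optimal when $W_b(A)\ge K$. Much faster sweeps can exist when most inverse couplings are weak. To compete with them, we update each index at a frequency inversely proportional to $R_i$, and use Section 4 only where $R_i$ is small.

For the analysis, scale $A$ so that $H_{ii}=1$. This preserves $\gamma$, $d$, and the constraint $\Gamma(Y)\preceq tA$. Now $h_j(i)=e^{-d(i,j)}$ and $\|h_j\|_A=1$.

Given block projectors $F_1,F_2,\dots$ of the form $Q_I$, a *path from $(\ell,i)$* is a sequence $i=i_\ell,i_{\ell+1},\dots,i_{\ell'}$. Its weight is $\prod_{r=\ell+1}^{\ell'}F_r(i_{r-1},i_r)$.

**Lemma 5.1** (Stopped paths)**.** *Consider a finite family of paths from $(\ell,i)$, none of which is a proper initial segment of another. Those ending at $j$ have total weight at most $e^{-d(i,j)}$.*

*Proof* We have $F_r\ge0$ and $F_rh_j\le h_j$. By induction on the maximal length, the sum over the family of the weight times the value of $h_j$ at the endpoint is at most $h_j(i)$. Since $h_j(j)=1$, the claim follows. □

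**Lemma 5.2** (Ball covering [14])**.** *Let $\kappa=2\lceil\log_2n\rceil+3$. Given balls $B(i,\delta)$, $i\in U$, with union $\widehat U$, one can find in polynomial time clusters of total size at most $2|\widehat U|$ such that each ball lies in a cluster, and each cluster lies in $B(i,\kappa\delta)$ for some $i\in U$.*

*Proof* Let $X$ be a remaining ball, and let $Z$ be the union of the remaining balls that meet $X$. While $|Z|>2|X|$, replace $X$ by $Z$ and recompute $Z$. Then output $Z$, delete the balls that meet $X$, and repeat.

Each cluster involves at most $\log_2n$ replacements, which gives the radius bound. The final sets $X$ are disjoint subsets of $\widehat U$, which gives the size bound. □

**Theorem 5.3** (Multiscale sweep)**.** *Let $(Y,t)$ be feasible in (4), with $t\le K$. A randomized polynomial-time algorithm returns a sweep with blocks of size at most $(1+\varepsilon)b$. With probability at least $4/5$, it satisfies*
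$$W\le C(\sigma_b\log^2n+t\log2K).$$
*If $t\le\tau_b+1/n$, then $t$ may be replaced by $\tau_b$ in this bound.*

*Proof* Put $\delta_0=4\log n$, $\delta_k=2^k\delta_0$, and $\Lambda=\kappa\delta_0=O(\log^2n)$. Partition the indices into
$$U_*=\{i:R_i<\Lambda\},\qquad U_k=\{i:2^k\Lambda\le R_i<2^{k+1}\Lambda\}\quad(k\ge0).$$

*Step 1: blocks for $U_k$.* For each nonempty $U_k$, apply Lemma 5.2 to the balls $B(i,\delta_k)$, $i\in U_k$, and call their union $\widehat U_k$. Since $\kappa\delta_k\le R_i$, each cluster has size at most $b$. Merge pairs of clusters as long as their sizes sum to at most $b$. This leaves $N_k\le1+4|\widehat U_k|/b$ blocks, which we call the blocks of level $k$. Put $N_k=0$ if $U_k$ is empty.

Every $j\in\widehat U_k$ has $R_j<2^{k+2}\Lambda$. Summing a geometric series gives
$$\sum_k2^{-k}|\widehat U_k|\le\sum_j8\Lambda/R_j\le8\Lambda b\sigma_b .$$
A nonempty level also has $2^{-k}<2\Lambda\sigma_b$. Therefore
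$$\sum_k2^{-k}N_k\le36\Lambda\sigma_b.\tag{14}$$

*Step 2: blocks for $U_*$.* If $U_*$ is empty, put $T_0=0$. Otherwise, let
$$S=\bigcup_{i\in U_*}B(i,2\delta_0),\qquad K_S=\max\{1,|S|/b\}.$$
We have $\Lambda\sigma_b\ge1$, and $R_j<2\Lambda$ on $S$. Hence $K_S\le\min\{K,2\Lambda\sigma_b\}$.

Project the vectors $v_i$, $i\in S$, onto the ball of radius $\sqrt{K_S}$. They then satisfy the hypotheses of Lemma 4.1. Distances have not increased, so (5), applied to the entrywise absolute value of $u$, shows that (5) still holds on $V_S$.

By (12), (13), and Markov's inequality, with probability at least $4/5$ we obtain a product of
$$1\le T_0\le C(K_S+t\log2K)\log n\tag{15}$$
projectors, with blocks in $S$, whose restriction satisfies $\|Q^S\|_A\le n^{-4}$. Call it the *base product*. We claim that
$$Q^S(j,j')\le2n^{-4}\qquad\text{if }i\in U_*\text{ and }j,j'\in B(i,\delta_0).\tag{16}$$

Let $x=P_Sh_{j'}\ge0$, with $P_{[n]}=I_n$, so that $\|x\|_A\le1$. Each $l\notin S$ has $d(j',l)>\delta_0$, and $Q_S(j',l)\le e^{-d(j',l)}$ by Lemma 5.1. Thus
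$$x(j')=1-\sum_{l\notin S}Q_S(j',l)h_{j'}(l)\ge1-n^{-7}\ge\tfrac12 .$$
Since $Q^S\ge0$,
$$Q^S(j,j')x(j')\le(Q^Sx)(j)=\langle h_j,Q^Sx\rangle_A\le n^{-4}.$$
This proves (16).

*Step 3: the order.* We list factors from left to right, in rounds $s=1,2,\dots$. Round $s$ consists of the base product, followed by the projectors of every level $k$ for which $2^k$ divides $s$.

Let $p=2^{\bar k}$, where $\bar k$ is the largest nonempty level, or $p=1$ if there is none. The list has period $p$ rounds. Let $Q$ be the product of one period, so the sweep reads these factors from right to left. By (14), its length satisfies
$$T\le p\,(T_0+36\Lambda\sigma_b).\tag{17}$$
The entries of the original inverse are positive rationals of polynomial bit length. Hence all $R_i$, and therefore $p$, are polynomially bounded in the input size. So are the $N_k$, and so is $T_0$ because $t\le K$.

*Step 4: contraction.* Call the factors $F_1,F_2,\dots$. Let $s(\ell)$ be the round containing $F_\ell$, with $s(0)=0$. Fix a multiple $s_*$ of $p$. Let $y_\ell(i)$ be the total weight of the paths from $(\ell,i)$ to the end of round $s_*$. We prove by backward induction on $\ell$ that
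$$y_\ell(i)\le n^{1+p-(s_*-s(\ell))}.\tag{18}$$
Lemma 5.1 gives $y_\ell(i)\le n$, which settles the case $s_*-s(\ell)\le p$. Assume $s_*-s(\ell)>p$.

Suppose $i\in U_k$, and stop each path when it first leaves $B(i,\delta_k)$. One of the rounds $s(\ell)+1,\dots,s(\ell)+2^k$ contains a factor $Q_I$ with $I\supseteq B(i,\delta_k)$. The columns of $Q_I$ indexed by $I$ vanish, so every path of positive weight has stopped by then. By Lemma 5.1, the stopped paths have total weight at most $ne^{-\delta_k}\le n^{-2^k}$. Applying (18) at their endpoints, at most $2^k$ rounds later, proves (18) at $(\ell,i)$.

Suppose $i\in U_*$. Stop each path when it leaves $B(i,\delta_0)$ or completes the base product of round $s(\ell)+1$, whichever happens first. Paths that leave have total weight at most $n^{-3}$. The others reach the start of that base product at some $j\in B(i,\delta_0)$, with total weight at most one for each $j$, and then remain in the ball. By (16), their total weight is at most $2n^{-2}$. Since $n\ge3$, we have $n^{-3}+2n^{-2}\le n^{-1}$, and (18) follows again.

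Taking $\ell=0$ and $s_*=mp$ gives $\|Q^m\|_\infty\le n^{1+p-mp}$ for every $m$. Hence $\rho(Q)\le n^{-p}$, and (17) gives
$$W\le\frac{T_0+36\Lambda\sigma_b}{2\log n}.$$
Now insert (15) and $K_S\le2\Lambda\sigma_b$. The number $t$ enters only through (15), where an additive error $1/n$ is absorbed by $K_S\ge1$. □

**Theorem 5.4** (Near-optimal blocks, overlap, and order)**.** *Fix $0<\varepsilon\le1$. Let $A$ be an irreducible Stieltjes matrix of order $n$, and let $b$ be an integer with $2\le b<n/(1+\varepsilon)$. Then $W_b(A)\ge\frac14\max\{\tau_b,\sigma_b\}$.*

*For rational $A$, a randomized polynomial-time algorithm returns a sweep $\widehat{\mathcal I}$ with blocks of size at most $(1+\varepsilon)b$. With probability at least $4/5$,*
$$W(\widehat{\mathcal I})\le C\big(\tau_b\log2K+\min\{K,\sigma_b\log^2n\}\big).$$
*On this event, $W(\widehat{\mathcal I})\le C(\log n)^2\,W_b(A)$. If also $W_b(A)\ge K$, then $W(\widehat{\mathcal I})\le C\log(2K)\,W_b(A)$.*

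*Proof* The lower bound combines Theorems 3.2 and 3.3. Compute $\sigma_b$ and a feasible pair with $t\le\tau_b+1/n$.

If $K\le\max\{t,\sigma_b\log^2n\}$, use Theorem 4.3. Its term $K$ is within the stated bound, because $K\le t$ implies $K\le2\tau_b$. Otherwise, use Theorem 5.3. The last two assertions follow from the lower bound. □

# 6 Sharpness and the boundary of the Stieltjes class

## 6.1 The logarithm in the semidefinite bound

**Proposition 6.1** (Hypercube gap)**.** *Let $K\ge4$ be a power of two, $n=2^K$, and $b=n/K$. Let $A$ be the identity plus the graph Laplacian of the cube $\{\pm1\}^K$. Then*
$$\tau_b\le2K,\qquad W_{2b}(A)\ge\tfrac18K\log(K/2).$$
*Hence the factor $\log2K$ in (1) cannot be replaced by $o(\log K)$.*

*Proof* Take $v_x=x$. The Gram matrix has diagonal $K$ and norm $n=bK$, so it lies in $\mathcal Y_b$. The matrix $\Gamma(Y)$ is twice the adjacency matrix, and thus $\Gamma(Y)\preceq2KI_n\preceq2KA$.

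Gross's inequality [18] states that $\operatorname{Ent}(f^2)\le n^{-1}\sum_{\{x,y\}}(f(x)-f(y))^2$. Here the sum runs over edges, and the entropy is taken under the uniform measure. If $f$ is supported on at most $2b$ vertices, Jensen's inequality then gives
$$\sum_{\{x,y\}}(f(x)-f(y))^2\ge\log(K/2)\,|f|^2 .$$
Apply (2) with $u$ the all-ones vector. The $\psi_t$ have at most $2bT$ nonzero entries in total, and these sum to $nG$. Therefore
$$2Gn\ge\log(K/2)\sum_t|\psi_t|^2\ge\log(K/2)\,\frac{(nG)^2}{2bT}.$$
Rearranging and using $W=T/(2G)$ proves the claim. □

## 6.2 Spectrally equivalent matrices

Many finite-element matrices for scalar diffusion are spectrally equivalent to Stieltjes matrices [19]. For such matrices, the semidefinite certificate controls convergence in the energy norm.

**Corollary 6.2** (Transfer by spectral equivalence)**.** *Let $A$ and $b$ be as in Theorem 5.4, and let $A\preceq\widetilde A\preceq\alpha A$. Mark projectors for $\widetilde A$ by tildes. Any sequence of $T$ blocks of size at most $b$ with $\|\widetilde Q\|_{\widetilde A}\le1/2$ has*
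$$T\ge\max\{K,\ \tau_b/(16\alpha)\}.$$
*If the rounding in Theorem 4.3 succeeds, then $T$ independent uniform draws from $B_1,\dots,B_N$ satisfy*
$$\mathbb E\|\widetilde Q\|_{\widetilde A}^2\le n\exp\Big(-\frac{T}{C\alpha(K+\tau_b\log2K)}\Big).$$

*Proof* For a list of blocks covering $[n]$, let $\lambda(A)$ be the smallest eigenvalue of the average of their projectors $P_I$. Its reciprocal is the best stable-splitting constant [5]. This is the least $c$ such that every $u$ is an average of vectors supported on the respective blocks, with average energy at most $c\|u\|_A^2$. Hence $\lambda(\widetilde A)/\lambda(A)\in[1/\alpha,\alpha]$, and the argument for (13) gives the second assertion.

For blocks of size at most $b$, Theorem 3.2 and (13) give $e^{-4m/\tau_b}\le n(1-\lambda(A))^m$ for every $m$. Thus $\lambda(A)\le4/\tau_b$.

A sequence with $\|\widetilde Q\|_{\widetilde A}\le1/2$ must cover $[n]$, so $T\ge K$. Let $x_0$ be a unit vector with iterates $x_t$. In the $\widetilde A$ inner product,
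$$\tfrac12\le\langle x_0,x_0-x_T\rangle=\sum_t\langle\widetilde P_{I_t}x_0,\widetilde P_{I_t}x_{t-1}\rangle\le\Big(\sum_t\|\widetilde P_{I_t}x_0\|^2\Big)^{1/2},$$
because $\sum_t\|\widetilde P_{I_t}x_{t-1}\|^2\le1$. Therefore $1/4\le T\lambda(\widetilde A)\le4\alpha T/\tau_b$. □

## 6.3 The matrices that obey the overlap law

An SPD matrix obeys the *overlap law* if enlarging blocks of an ordered cover, while keeping them proper, never increases $\gamma$. A matrix violating this law is given in [2, Theorem 7.2]. Positive comparison results under the Stieltjes sign condition appear in [4, 20]. We show that the sign condition is also necessary.

**Theorem 6.3** (Classification)**.** *An irreducible SPD matrix $A$ obeys the overlap law if and only if $\Sigma A\Sigma$ is a Stieltjes matrix for some diagonal $\Sigma$ with entries $\pm1$.*

*Proof* For sufficiency, we may assume that $A$ is Stieltjes. If $I\subseteq I'$ and $x\in\mathcal C$, then $Q_{I'}x=Q_{I'}Q_Ix\le Q_Ix$. Let $x_0\in\mathcal C$ be an eigenvector of the original sweep for $\rho(Q)$. By induction over the factors, the enlarged sweep satisfies $Q'x_0\le\rho(Q)x_0$. Hence $\rho(Q')\le\rho(Q)$.

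For necessity, scale $A$ to unit diagonal and put $\beta_{ij}=-a_{ij}$ for $i\neq j$. If no $\Sigma$ exists, the graph of $A$ has a cycle along which the product of the $\beta_{ij}$ is negative. A shortest such cycle has no chord.

Let $i\ne j$. Let $F$ be a product of block projectors, and let $F^*$ be the reversed product. Put $x=FHe_i$ and $y=Q_{\{j\}}He_j$. Then $(Ay)_j=0$, and $(Ay)_k=\beta_{jk}$ for $k\ne j$. The product
$$Q_{[n]\setminus\{i\}}\,F^*\,Q_I\,Q_{\{j\}}\,Q_{[n]\setminus\{j\}}\,Q_{\{j\}}\,Q_I\,F$$
comes from an ordered cover and has rank at most one. Its spectral radius is $\langle x,Q_Iy\rangle_A^2/(H_{ii}H_{jj})$.

If $(Ax)_j=0$, enlarging $I=\{j\}$ to $\{j,k\}$ changes $\langle x,Q_Iy\rangle_A$ by $-(Ax)_k\beta_{jk}/(1-\beta_{jk}^2)$. It therefore suffices to find such an $x$ for which two of the numbers $(Ax)_k\beta_{jk}$ are nonzero with opposite signs. One of the two enlargements then increases the spectral radius.

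Suppose the cycle is a triangle. Label it $i,j,k$ with $|\beta_{ik}|$ maximal, and take $F=Q_{\{j\}}Q_{\{i\}}$. Then
$$(Ax)_j=0,\qquad(Ax)_i=\beta_{ij}^2,\qquad(Ax)_k=\beta_{ik}+\beta_{ij}\beta_{jk}.$$
Since $|\beta_{ij}\beta_{jk}|<|\beta_{ik}|$, the two numbers have the signs of $\beta_{ij}$ and $\beta_{ik}\beta_{jk}$. These signs are opposite.

Otherwise, let $i,k,j,l$ be consecutive on the cycle. Deleting $k,j,l$ leaves an induced path $D$ from $i$ to a neighbor $i'$ of $l$. Take $F=Q_D$. Then
$$(Ax)_j=0,\qquad(Ax)_k=\beta_{ki}(A_{DD}^{-1})_{ii},\qquad(Ax)_l=\beta_{li'}(A_{DD}^{-1})_{i'i}.$$
The entry $(A_{DD}^{-1})_{i'i}$ is the product of the $\beta$'s along $D$, divided by $\det A_{DD}>0$. So the product of $(Ax)_k\beta_{jk}$ and $(Ax)_l\beta_{jl}$ has the sign of the cycle, which is negative. □

Sign changes preserve $\gamma$. Theorem 5.4 therefore applies, after such a change, to every irreducible SPD matrix that obeys the overlap law.

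# 7 Conclusion

For irreducible Stieltjes matrices, two computable quantities limit the exact asymptotic rate of every sweep with a given block size. After an enlargement of the block size by a factor $1+\varepsilon$, a sweep found in randomized polynomial time comes within $O(\log^2n)$ of this limit. When the optimum needs at least $n/b$ updates per error reduction by $e$, the loss is only $O(\log(2n/b))$.

We have not determined whether the factor $\log^2n$ or the enlargement of the blocks is necessary. Optimizing blocks jointly with a coarse space also remains open. A coarse correction generally destroys the positivity on which Theorem 3.1 rests.
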